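# Adaptive Pattern Classification and Unpredictable Recoding: In a Choice Network with a Threshold, Persistence of One Class Is Decidable for Two Cells and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the sparse patterns theorem of Grossberg (1976a) can be extended. The model is his choice, or winner-take-all, network with a quenching threshold. It has rational data and practices finitely many patterns, in any order and for any durations. His condition for *all* classes to survive such practice is easily sharpened to an exact test. Whether *one* class survives is shown to be decidable for two cells, and undecidable for three or more. Undecidability holds for one fixed pattern set, with a single initial classifying vector as the only variable, although the class in question satisfies the sparseness inequality. The practice needed to destroy the class has no computable bound. It is also decidable whether practice can make a network respond to one given pattern, but undecidable, with two cells, whether it can make it respond to each of two. The examples rely on the threshold, and on two patterns whose squared lengths lie below it.

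## 1. Introduction

This paper concerns the conditions under which a feature detector keeps its meaning while the network around it goes on learning. Grossberg (1976a) studied a network in which each input pattern activates the cell that receives the largest signal, provided that this signal exceeds a threshold. The classifying vector of that cell then moves toward the pattern. This is a basic form of competitive learning (Rumelhart and Zipser, 1985).

Grossberg showed by examples that practice can recode patterns. He also proved, in his Theorem 2, that no practice schedule does so if all the initial classes are sparse. These findings motivated adaptive resonance theory (Grossberg, 1976b). Later examples produced endless recoding with only four patterns (see Carpenter and Grossberg, 1988).

The sparse patterns theorem says nothing once a single class fails to be sparse. Yet a network may have some settled detectors and others that are still changing. One would therefore like a version of the theorem that says exactly which classes are safe. We show that a computable version exists for two cells and does not exist for three. In our example a cell codes a single, well separated pattern. Some practice schedule makes it lose this pattern if and only if a given computer program halts.

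We know of no earlier result on the decidability of this question. The closest work is of three kinds.

- Ackerman and Dasgupta (2014) proved memory lower bounds for incrementally *finding* a clustering that is strictly separated in the sense of Balcan et al. (2008). This property is close to sparseness.
- Knoblauch et al. (2020) argued that optimal learning without forgetting is in general NP-hard; see arXiv:2612.28835 for qualifications. That work concerns the choice of parameters by an arbitrary algorithm. Ours concerns one fixed learning law.
- Counter machines (Minsky, 1967) are a standard source of undecidability in control. Krishna et al. (2017) used them for a point that moves in finitely many directions, for freely chosen times, among obstacles that it must avoid. Henzinger and Raskin (2000) showed that such simulations need not rely on equality tests. Siegelmann and Sontag (1995) simulated Turing machines by the activities of a recurrent network with fixed weights.

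We borrow the counter machine method. The particular difficulty here is that there are no obstacles and no forbidden moves. Any pattern may be practiced at any time, including times at which it ruins the simulation. The network itself must keep an indelible record of such events.

Sections 2 and 3 give the model and the decidable cases. Sections 4 and 5 describe informally the two mechanisms of the example, and Section 6 states its properties. All proofs are in the Appendix.

## 2. The Choice Model

A *pattern* is a nonnegative vector in $\mathbb R^n$ whose components add up to 1. Let $\mathcal P$ be a finite set of patterns, and let $\varepsilon>0$ be the threshold. There are $N$ cells, with nonnegative classifying vectors $z_1,\dots,z_N$. A pattern $u$ sends the signal $S_j=u\cdot z_j$ to cell $j$, whose response is

$$
x_j=\begin{cases}1/d&\text{if } S_j>\varepsilon \text{ and } S_j \text{ is one of exactly } d \text{ maximal signals},\\ 0&\text{otherwise.}\end{cases}\tag{1}
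$$

While $u$ is practiced,

$$
\dot z_j=(u-z_j)\,x_j. \tag{2}
$$

These are Equations (6) and (7) of Grossberg (1976a), with his convention for ties. We say that cell $j$ *learns* $u$ whenever $u$ is being practiced and $x_j>0$. A *trial* presents one pattern of $\mathcal P$ for an arbitrary finite time. A *schedule* is a finite sequence of trials.

During a trial, $\dot S_j=(u\cdot u-S_j)x_j$. Thus the active cells have a common signal, which moves monotonically toward $u\cdot u$. If this signal falls, it recruits any cell whose signal it meets, and it stops if it reaches $\varepsilon$. This is the unique solution with piecewise constant, right-continuous responses, and it is the solution meant throughout. Learning can stop in the middle of a trial only if $u\cdot u<\varepsilon$. Such a pattern will be called *faint*.

The *class* of cell $j$ is the set of patterns that it codes:

$$
\mathcal P_j(t)=\{u\in\mathcal P:\ u\cdot z_j(t)>\varepsilon,\ \ u\cdot z_j(t)>u\cdot z_i(t)\text{ for all } i\ne j\}.\tag{3}
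$$

The class *persists* if, at every time under every schedule, each pattern of $\mathcal P_j(0)$ would give $x_j=1$ and each other pattern of $\mathcal P$ would give $x_j=0$. In questions of decidability, $\mathcal P$, $\varepsilon$ and the $z_j(0)$ are rational.

## 3. Whole Codes vs. Single Classes

Put $\mathcal P_j^*=\mathcal P_j(0)\cup\{z_j(0)\}$. Grossberg's sparseness inequality for class $j$, his (19), says that every inner product between $\mathcal P_j(0)$ and $\mathcal P_j^*$ exceeds every inner product between $\mathcal P_j(0)$ and the remaining patterns and initial vectors. His argument becomes exact if the comparison is made one pattern at a time, as in the strict separation of Balcan et al. (2008). We record this elementary fact for contrast.

**Theorem 1 (All Classes).** *Suppose that at $t=0$ each pattern either is coded or belongs to the set $\mathcal P_0$ of patterns that evoke no response. Then all classes persist if and only if, for all cells $j$ and all $v\in\mathcal P_j^*$,*

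$$
\begin{aligned}
u\cdot v&\ge\varepsilon &&\text{for } u\in\mathcal P_j(0),\\
u\cdot v&\ge u\cdot v' &&\text{for } u\in\mathcal P_j(0),\ v'\in\mathcal P_i^*,\ i\neq j,\\
u\cdot v&\le\varepsilon &&\text{for } u\in\mathcal P_0 .
\end{aligned}\tag{4}
$$

If only one class is to persist, the other cells may wander, and one must find out where they can go. Lemma 1 of the Appendix shows that the closed convex hull of all attainable classifying vectors is a computable polytope. This gives the next result.

**Theorem 2 (Decidable Cases).**

*(a) For any $N$, it is decidable whether some schedule causes a given pattern to evoke a response.*

*(b) For $N\le2$, it is decidable whether a given class persists.*

*Remark.* In both cases it suffices to know where each cell can go separately. With three cells, a class can be endangered by the *joint* position of the other two. Sections 4 and 5 indicate why joint positions can encode a computation.

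## 4. Blocking as a Control Mechanism

By (2), a classifying vector is a weighted average of its initial value and the patterns that it has learned. In suitable units, learning a pattern raises its weight and leaves the other weights unchanged. A cell is thus a bank of nondecreasing real registers.

Give cell 1 a set of *control patterns*, arranged in a graph so that only neighbors excite each other above threshold. Practice can drag $z_1$ along this graph, much as vectors are dragged in Grossberg's Figure 8. Give cell 2 a set of *data patterns*, whose weights store numbers.

Each cell can block the other by winning the competition for a pattern. Cell 1 blocks a data pattern except when it sits at certain vertices, so it decides which numbers may be changed. Cell 2 blocks certain control patterns unless its weights satisfy a linear inequality, so it decides which way cell 1 may go. Together the two cells act like a flow chart with assignments and tests.

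This description has a serious gap. A cell that blocks a pattern also learns it, if that pattern is presented. Cell 1 can therefore be drawn toward data patterns, and cell 2 toward control patterns. Such improper practice can remove the blocks, and later practice can make its relative weight as small as one likes.

## 5. How Can Improper Practice Be Detected?

Weights can be diluted, but they cannot be decreased. Suppose that a pattern $f$ has inner product exactly $\varepsilon$ with all the proper patterns of a cell. Then proper practice, however long, does not change the sign of $f\cdot z-\varepsilon$. This sign can record the absolute weight of the improper patterns.

Each cell $j=1,2$ is given such a pattern $f_j$, together with a faint pattern $g_j$. The other cell blocks $g_j$ until the flow chart halts. Learning $g_j$ pushes $f_j$ toward threshold. Since $g_j$ is faint, only a limited amount of it can be learned, and this amount suffices only if cell $j$ has had almost no improper practice.

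A response to $f_j$ therefore certifies the past of cell $j$. One certificate does not exclude improper practice by the other cell. But if both are eventually obtained, then both cells were in order up to the time of the *earlier* one. By that time one of the two blocks had been lifted, so the flow chart must have halted.

Cell 3 detects that both certificates have been obtained. It sits at a pattern $p$ and is weakly excited by one other pattern $h$. Each of the cells $j=1,2$ blocks $h$ until it has learned $f_j$. Once both have done so, cell 3 can capture $h$ and be dragged away from $p$.

## 6. Undecidable Recoding

Fix a counter machine. Let $K$ be the set of inputs $k\ge0$ on which it halts, and let $\tau(k)$ be the number of steps that it takes. Every recursively enumerable set is such a set $K$ (Minsky, 1967).

**Theorem 3 (Three Cells).** *From the machine one can construct a finite set $\mathcal P$ of rational patterns, a pattern $p\in\mathcal P$, a rational threshold $\varepsilon$, a rational pattern $z_1(0)$, and a computable sequence of rational patterns $\zeta_0,\zeta_1,\dots$ with the following properties. Let $N=3$, $z_2(0)=\zeta_k$ and $z_3(0)=p$.*

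*(a) $\mathcal P_3(0)=\{p\}$, and this class satisfies the sparseness inequality.*

*(b) If $k\notin K$, the class persists.*

*(c) If $k\in K$, there is a schedule after which $p$ evokes no response in any cell. Every schedule that alters the response of cell 3 to some pattern of $\mathcal P$ has at least $\tau(k)$ trials and total duration at least $\tau(k)$.*

**Theorem 4 (Two Patterns).** *Delete cell 3 from this network. There are patterns $f_1,f_2\in\mathcal P$ such that, if $k\in K$, some schedule leads to $f_1\in\mathcal P_1(t)$ and $f_2\in\mathcal P_2(t)$ simultaneously. If $k\notin K$, then under each schedule at least one of the two never evokes a response.*

*Remarks.* Choose $K$ to be nonrecursive. Then, for one fixed pattern set in one fixed dimension, no algorithm decides from $z_2(0)$ whether class 3 persists. Silent cells with $z_j(0)=0$ extend this to every $N\ge3$. Thus the bound $N\le 2$ in Theorem 2(b) is the best possible. By Theorem 4, Theorem 2(a) cannot be extended from one pattern to two.

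The complement of $K$ is then not recursively enumerable. Hence every sufficient condition for persistence that can be verified by a finite computation misses infinitely many persistent classes in this one family. Also $\tau$ has no computable bound on $K$. Consequently, surviving all schedules up to a computable length does not certify a class.

These results have limits. The examples use two faint patterns, inner products exactly equal to $\varepsilon$, and trials of freely chosen duration. Some patterns are initially uncoded. We make no undecidability claim for networks without a threshold, for patterns of equal Euclidean length, for trials of one fixed duration, or for the partial contrast rule.

## Appendix

### Proof of Theorem 1

Assume (4). As long as each cell has learned only patterns of its initial class, $z_j$ is a convex combination of $\mathcal P_j^*$ with a positive coefficient on $z_j(0)$. Average (4) with these coefficients. The first two inequalities are strict for the initial vectors, so their averages are strict. All responses are therefore unchanged, and there is no first time at which a cell learns any other pattern.

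Conversely, let all classes persist. Long trials then bring $z_j$ arbitrarily close to any $v\in\mathcal P_j^*$ and, independently, $z_i$ arbitrarily close to any $v'\in\mathcal P_i^*$. Passing to the limit gives (4). ∎

### Proof of Theorem 2

For $u\in\mathcal P$ and a vector $z$ with $u\cdot z>\varepsilon$, put $u[z]=u$ if $u$ is not faint. If $u$ is faint, put

$$
u[z]=\frac{z+\beta(z)u}{1+\beta(z)},\qquad\text{where}\quad \beta(z)=\frac{\max(0,\,u\cdot z-\varepsilon)}{\varepsilon-u\cdot u}.
$$

This is the point between $z$ and $u$ at which the signal of $u$ equals $\varepsilon$. Let $E$ be the smallest set that contains all the $z_j(0)$ and is closed under the steps $z\mapsto u[z]$. Define $E_0\subset E$ in the same way, using faint patterns only.

The set $E$ is finite and computable. Indeed, two faint patterns have inner product less than $\varepsilon$, by the Cauchy–Schwarz inequality. After a step by a faint $u$, further faint steps therefore keep the signal of $u$ at most $\varepsilon$. So a string of faint steps uses no pattern twice, while every other step lands in $\mathcal P$.

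**Lemma 1.** *(i) Every attainable classifying vector is a convex combination of $E$ with positive total coefficient on $E_0$. (ii) Every point of $E_0$ is attained by some cell under some schedule, and every point of $E$ is a limit of attainable vectors.*

*Proof.* (i) Let $z=\sum\lambda_y\,y$ be such a combination, and let the cell learn $u$ during a trial. Then $u\cdot z>\varepsilon$, and the new vector is $(z+\alpha u)/(1+\alpha)$ for some $\alpha>0$.

If $u$ is not faint, note that $u\cdot y>\varepsilon$ for some $y\in E$. Hence $u\in E$, and the claim follows.

If $u$ is faint, then $\alpha\le\beta(z)\le\sum\lambda_y\beta(y)$, since $\beta$ is convex. Thus, for some $\vartheta\in(0,1]$,

$$
z+\alpha u=\sum\lambda_y\,\bigl(y+\vartheta\beta(y)u\bigr).
$$

When $\beta(y)>0$, the vector in parentheses equals $(1-\vartheta)y+\vartheta(1+\beta(y))\,u[y]$. Since $E$ and $E_0$ are closed under faint steps, the claim again follows.

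(ii) Let a cell be near $y\in E$, where $u\cdot y>\varepsilon$, and practice $u$ for a long time. If $u$ is not faint, a cell with maximal signal keeps a response of at least $1/N$, so it tends to $u$. If $u$ is faint, every vector $z$ with $u\cdot z>\varepsilon$ reaches $u[z]$ in finite time, and $u[z]$ is continuous in $z$. Induction on the number of steps gives both assertions. ∎

By Lemma 1, a pattern $u$ can be made to evoke a response if and only if $u\cdot y>\varepsilon$ for some $y\in E$. This proves (a).

For (b) it suffices to treat class 1 with $N=2$, since a silent cell can be added. For a solitary cell, the attainable values of $u\cdot z$ form an interval, by continuity. By Lemma 1, its endpoints are the extreme values of $u\cdot y$ on $E$, and an endpoint belongs to it exactly when it is attained on $E_0$. The interval is therefore computable.

Let $I_1(u)$ be this interval for a solitary cell that starts at $z_1(0)$ and practices only $\mathcal P_1(0)$. Let $I_2(u)$ be the interval for one that starts at $z_2(0)$ and practices only $\mathcal P\setminus\mathcal P_1(0)$. We claim that class 1 persists exactly when the following decidable condition holds:

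> For each $u\in\mathcal P$, every pair of signals in $I_1(u)\times I_2(u)$ gives $x_1=1$ if $u\in\mathcal P_1(0)$, and $x_1=0$ otherwise.

When $x_1=1$ we have $x_2=0$. When $x_1=0$, cell 2 responds as a solitary cell would. Hence, if the class persists, the cells move as the two solitary cells do. By concatenating schedules, every pair in $I_1(u)\times I_2(u)$ then occurs, so the condition holds. Conversely, if the condition holds, the two solitary motions together obey (1) and (2) under any schedule. By uniqueness they are the motion of the network, and the class persists. ∎

### Proof of Theorems 3 and 4

#### A) A Flow Chart

A *chart* is a finite directed graph without loops, together with a vector $\xi$ of real variables. Its vertices are called *states*. They include a start $q_0$, and a halt $q_*$ with no outgoing edge. At each state certain variables are *open*, and each edge $e$ carries a linear form $\ell_e(\xi)$, called its *test*.

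A *run* starts at $q_0$ with given values of the variables. At each state it may change the open variables arbitrarily and then follow an edge. The run is *weak* if $\ell_e(\xi)>0$ whenever it follows $e$, and *strong* if $\ell_e(\xi)\ge1$ whenever it follows $e$.

**Lemma 2.** *There is a chart, whose tests have coefficients in $\{0,\pm1\}$, and integer initial values computable from $k$, with these properties. If $k\in K$, a strong run reaches $q_*$. If a weak run reaches $q_*$, then $k\in K$ and the run has at least $\tau(k)$ edges.*

*Proof.* The machine has counters $\nu=1,2,\dots$, finitely many in number. It starts with $k$ in counter 1 and zero in the others. Besides "halt", its instructions are "add 1 to counter $\nu$ and jump" and "if counter $\nu$ is zero jump, otherwise subtract 1 and jump". By duplicating instructions, assume that none jumps to itself. Put the input instead into a new counter 0, and begin with a loop that transfers it to counter 1. Counter 0 is then updated exactly $k$ times.

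The variables are $Z$, $U$, $U_0$, and a pair $X_\nu,Y_\nu$ for each counter. Write $U_\nu=U$ for $\nu\ge1$. Initially $U_0=2k+1$, $X_0=kU_0$, $Y_0=-kU_0$, and the other variables are zero.

An *update* of counter $\nu$ by $s=\pm1$ is a path of four states, ending with an edge to the next instruction:

| Open variable | Test on the outgoing edge |
|---|---|
| $Z$ | $X_\nu+sU_\nu-Z$ |
| $X_\nu$ | $Z-X_\nu$ |
| $Z$ | $Y_\nu-sU_\nu-Z$ |
| $Y_\nu$ | $Z-Y_\nu$ |

At $q_0$ only $U$ is open, and an edge with test $U$ leads to the first instruction. Each instruction is a state with no open variables, and "halt" is $q_*$. An adding instruction has one edge, with test $U$, into an update by $+1$. A conditional instruction has a zero branch with test $Y_\nu+U_\nu$, and a branch with test $X_\nu$ into an update by $-1$.

Let $\kappa_\nu$ denote the content of counter $\nu$. In a weak run, $U>0$ after the first edge. By induction, each instruction is reached with

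$$
X_\nu\le\kappa_\nu U_\nu,\qquad Y_\nu\le-\kappa_\nu U_\nu .
$$

Updates preserve these bounds. The bounds allow the zero branch only if $\kappa_\nu=0$, and the other branch only if $\kappa_\nu>0$. So a weak run follows the computation of the machine.

If $k\in K$, choose $U=2(k+\tau(k))+1$, and make every test within an update equal to 1. After $i$ updates of counter $\nu$, we have $X_\nu=\kappa_\nu U_\nu-2i$ and $Y_\nu=-\kappa_\nu U_\nu-2i$. The test on the correct branch is then at least $U_\nu-2i\ge1$. ∎

#### B) The Patterns

Replace each edge $e$ from $q$ to $q'$ by an undirected path $q,e_1,e_2,e_3,q'$. The resulting graph $\Gamma$ has no cycle of length less than 8. Its vertices form the set $L_1$ of *control* indices. Put $m=|L_1|$, and let $\Gamma(a)$ consist of the vertex $a$ and its neighbors.

The set $L_2$ of *data* indices contains two indices $X^+,X^-$ for each variable $X$, which are open wherever $X$ is open. It also contains an index $r_0$ that is nowhere open, and an index $r_*$ that is open only at $q_*$. Let $\mu_e(X^\pm)$ be $\pm$ the coefficient of $X$ in $\ell_e$, and put $\mu_e(r_0)=-1$ and $\mu_e(r_*)=0$.

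There are seven further indices, $g_1,g_2,f_1,f_2,h,p,o$. With positive integers $\gamma$ and $Q$ to be chosen, put

$$
\delta=\frac1{16m},\qquad H=\frac{8\gamma}{\delta},\qquad Q\ge\frac{24H}{\delta},\qquad D=2mQ,\qquad \omega=\frac1{150mQ}.\tag{A1}
$$

Define a symmetric matrix $A$ on all the indices as follows.

- *Within $L_1$.* Diagonal entries are $D$. Each pair $e_1,e_2$ has entry $3H$, and other adjacent pairs have entry $2H$. Distinct nonadjacent pairs have entry $-Q$.
- *Within $L_2$.* Diagonal entries are $2\gamma$, and the others are $\gamma$.
- *Between $a\in L_1$ and $r\in L_2$.* The entry is $0$ if $a$ is a state at which $r$ is open. It is $3H-\mu_e(r)$ if $a=e_2$. Otherwise it is $H$.

The remaining entries are:

| | $L_1$ | $L_2$ | $g_1$ | $g_2$ | $f_1$ | $f_2$ | $h$ | $p$ | $o$ |
|---|---|---|---|---|---|---|---|---|---|
| $g_1$ | 0 | 1, but −1 at $r_*$ | −1 | −3 | 2 | −5 | 2 | −1 | 1 |
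| $g_2$ | 1, but −1 at $q_*$ | 0 | −3 | −1 | −5 | 2 | 2 | −1 | 1 |
| $f_1$ | 0 | −5 | 2 | −5 | $D$ | −5 | −5 | −5 | −1 |
| $f_2$ | −5 | 0 | −5 | 2 | −5 | $D$ | −5 | −5 | −1 |
| $h$ | 2 | 2 | 2 | 2 | −5 | −5 | $D$ | 1 | 2 |
| $p$ | −1 | −1 | −1 | −1 | −5 | −5 | 1 | $D$ | −1 |
| $o$ | 0 | 0 | 1 | 1 | −1 | −1 | 2 | −1 | $D$ |

All entries have absolute value at most $D$.

**Lemma 3.** *For suitable $\gamma$ and $Q$ there are distinct rational patterns $\theta_a$ and rational numbers $\varepsilon,\rho>0$ such that*

$$
\theta_a\cdot\theta_b-\varepsilon=2\rho^2A_{ab}\quad\text{for all indices } a,b.\tag{A2}
$$

*Proof.* We use twice a classical consequence of compactness of the unit sphere (cf. Debreu, 1952). If a quadratic form $B$ is positive semidefinite, and a form $C$ is positive definite on the kernel of $B$, then $C+tB$ is positive definite for all large $t$.

Let $\Sigma$ be the space of vectors supported on $L_2\cup\{g_1,g_2\}$ whose components add up to zero. On $\Sigma$, the part of the form $A$ that is proportional to $\gamma$ is positive semidefinite. Its kernel is spanned by the vector with components $1,-1$ at $g_1,g_2$. The rest of the form does not depend on $\gamma$ or $Q$, and has the value $-1-1+6>0$ on this vector. Fix $\gamma$ so large that $A$ is positive definite on $\Sigma$.

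Now write $A=A'+QB$, with $A'$ and $B$ independent of $Q$. By diagonal dominance, $B$ is positive semidefinite, and its kernel consists of the vectors supported on $L_2\cup\{g_1,g_2\}$. If $J$ is the matrix of ones, the kernel of $B+J$ is therefore $\Sigma$. Hence $A+QJ=A'+Q(B+J)$ is positive definite for large $Q$. Both $\gamma$ and $Q$ can be found by search.

A positive definite rational matrix is the Gram matrix of rational vectors: diagonalize it over the rationals, and write each diagonal entry as a sum of rational squares. Let $\varphi_a\in\mathbb Q^{n/2}$ be such vectors for $A+QJ$. Put

$$
\theta_a=\tfrac1n(1,\dots,1)+\rho\,(\varphi_a,-\varphi_a),\qquad \varepsilon=\tfrac1n+2\rho^2Q,
$$

with $\rho$ rational and so small that all components are positive. Then (A2) holds. ∎

Identify each index $a$ with $\theta_a$, and let $\mathcal P$ consist of all these patterns except $o$. The only faint ones are $g_1$ and $g_2$. Write

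$$
z_j=\frac1{T_j}\sum_a w^j_a\,\theta_a,\qquad T_j=\sum_a w^j_a .
$$

The nonzero initial weights are:

- for cell 1, weight $1$ on $q_0$ and $\omega$ on $o$;
- for cell 2, weight $1$ on $r_0$, $\omega$ on $o$, $2k+1$ on $U_0^+$, and $k(2k+1)$ on each of $X_0^+$ and $Y_0^-$;
- for cell 3, weight $1$ on $p$.

This defines $z_1(0)$, $\zeta_k$ and $z_3(0)$. While $a$ is practiced, let $\dot w^j_a=x_jT_j$ and keep the other weights fixed. Differentiation shows that this reproduces (2). All weights are nondecreasing. Define the value of a chart variable $X$ to be $w^2_{X^+}-w^2_{X^-}$. The initial values are those of Lemma 2.

By (A2), $\theta_b\cdot z_j-\varepsilon=2\rho^2\sigma_j(b)$, where

$$
\sigma_j(b)=\frac1{T_j}\sum_aA_{ba}w^j_a .
$$

Thus cell $j$ can learn $b$ only when $\sigma_j(b)>0$ and $\sigma_j(b)\ge\sigma_i(b)$ for all $i$. Parts C and D use only this necessary condition, so they apply with or without cell 3.

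#### C) The Certificates

Fix a schedule. For $j=1,2$, let $t_j$ be the first time at which $\sigma_j(f_j)\ge0$, if there is one.

**Lemma 4.** *We always have $\sigma_2(f_1)<0$ and $\sigma_1(f_2)<0$. If $t_j$ exists, then at that time $w^j_{g_j}>0$, and cell $j$ has total weight at most $5\omega$ outside $L_j$.*

*Proof.* Let $i,j\in\{1,2\}$. Let $G$ be the weight of cell $i$ on $g_j$, and $F$ its total weight outside $L_j\cup\{g_j,o\}$. By the table,

$$
T_i\,\sigma_i(g_j)\le\omega-G+2F .
$$

Now $G$ starts at zero and grows only while the right side is positive, and $F$ is nondecreasing. Hence $G\le\omega+2F$ at all times.

At the first time when $\sigma_i(f_j)\ge0$, cell $i$ has no weight on $f_j$. Therefore

$$
0\le T_i\,\sigma_i(f_j)=2G-\omega-5F\le\omega-F .
$$

If $i\ne j$ this is impossible, because $F\ge1$ from the start. If $i=j$, it gives $F\le\omega$ and $\omega/2\le G\le3\omega$. The weight outside $L_j$ is $F+G+\omega\le5\omega$. ∎

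#### D) Two Certificates Imply Halting

**Lemma 5.** *If $t_1$ and $t_2$ both exist, then $k\in K$, and the schedule has at least $\tau(k)$ trials and duration at least $\tau(k)$.*

*Proof.* Consider only times up to $\min(t_1,t_2)$. By Lemma 4 and the monotonicity of the weights, each cell $j=1,2$ then has weight at most $5\omega$ outside $L_j$. For any level $0\le\lambda\le3H$ we have $|A_{ba}-\lambda|\le3mQ$. So, by (A1),

$$
T_j\,(\sigma_j(b)-\lambda)=\sum_{a\in L_j}(A_{ba}-\lambda)\,w^j_a+\eta,\qquad|\eta|\le\tfrac1{10}.\tag{A3}
$$

Each cell $j=1,2$ always has weight at least 1 on $L_j$.

Write $w_a=w^1_a$ and $W=\sum_{a\in L_1}w_a$. Define the *position* of cell 1 as follows. It is initially $q_0$. It changes to another vertex $b$ as soon as $w_b=(1-\delta)W$. Since only one of the weights $w_a$ grows in a trial, the position changes at most once per trial. At the moment when $a$ becomes the position,

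$$
w_a\ge\tfrac12\quad\text{and}\quad W-w_a\le2\delta w_a.\tag{A4}
$$

*Step 1. While the position is $a$, cell 1 learns no control pattern outside $\Gamma(a)$.*

Suppose that it has learned none since the position last became $a$. For a vertex $b\ne a$, let $V$ be the weight of $\Gamma(a)\setminus\{b\}$. By (A4), $V\ge\frac12$ and the control weight outside $\Gamma(a)$ is at most $2\delta V$. Since $b$ has not become the position,

$$
\delta W\le W-w_b\le V+2\delta V\le2V.\tag{A5}
$$

A vertex $c\notin\Gamma(a)$ has at most one neighbor in $\Gamma(a)$, and this neighbor is not $a$. Take $b$ to be that neighbor, or $b=c$ if there is none. Then (A3), (A5) and (A1) give

$$
T_1\sigma_1(c)\le-QV+3H\cdot\frac{2V}{\delta}+D\cdot2\delta V+\frac1{10}\le-\frac{QV}2+\frac1{10}<0 .
$$

So there is no first time at which such a $c$ is learned. It follows that (A5) always holds, and that successive positions are adjacent.

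*Step 2. Cell 2 learns $r\in L_2$ only while the position is a state at which $r$ is open.*

By (A3), $T_2(\sigma_2(r)-3\gamma)\le-\gamma+\frac1{10}<0$. Suppose that the position $a$ is not such a state. Then $\Gamma(a)$ contains at most one such state. Call it $b$, choosing any $b\ne a$ if there is none. The entries of row $r$ are nonnegative on $L_1$, and at least $H$ on $\Gamma(a)\setminus\{b\}$. By (A5) and (A1),

$$
T_1(\sigma_1(r)-3\gamma)\ge HV-3\gamma W-\tfrac1{10}\ge\gamma W-\tfrac1{10}>0 .
$$

Hence $\sigma_1(r)>\sigma_2(r)$.

*Step 3. If $a,b,c$ are successive positions and $c\ne a$, then $\sigma_2(c)<A_{bc}$ at some time during this stay at $b$.*

Cell 1 must learn $c$ during the stay at $b$. Consider the first time in this stay when it does so. The set $\Gamma(c)\setminus\{b\}$ is disjoint from $\Gamma(a)$, and meets $\Gamma(b)$ only in $c$. By Step 1 its weight has not changed since the position became $a$. By (A4) this weight is at most $2\delta w_a$.

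Apply (A3) with $\lambda=A_{bc}$. The term of $b$ vanishes, and all terms outside $\Gamma(c)$ are nonpositive. Keeping that of $a$ gives

$$
T_1(\sigma_1(c)-A_{bc})\le2\delta Dw_a-Qw_a+\tfrac1{10}=-\tfrac34Qw_a+\tfrac1{10}<0 .
$$

Since cell 1 learns $c$ at this time, $\sigma_2(c)\le\sigma_1(c)<A_{bc}$.

*Step 4. The states visited by the position, with the values of the variables, form a weak run.*

By Step 2, $w^2_{r_0}=1$ throughout, and variables change only at states where they are open. In particular, nothing changes during an excursion that leaves a state and returns without meeting another.

A passage between different states traverses the path of some edge $e$, directed from $q$ to $q'$, say. Starting from the last departure, its first three positions are either $q',e_3,e_2$ or $q,e_1,e_2$.

In the first case, Step 3 gives $\sigma_2(e_2)<2H$. This is impossible, since (A3) gives $T_2(\sigma_2(e_2)-2H)\ge H-1-\frac1{10}>0$.

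In the second case, Step 3 gives

$$
0>T_2(\sigma_2(e_2)-3H)=1-\ell_e(\xi)+\eta ,
$$

so that $\ell_e(\xi)>0$. Thus edges are traversed only forward, and only when their tests are positive.

*Step 5. The run extends to $q_*$.*

Let $t_j=\min(t_1,t_2)$ and $i=3-j$. By Lemma 4, cell $j$ learns $g_j$ before $t_j$. As long as $w_{q_*}=0$, the position has never been $q_*$, so $w^2_{r_*}=0$ by Step 2. The table and (A3) then give

$$
\sigma_j(g_j)<\tfrac12<\sigma_i(g_j),
$$

which prevents cell $j$ from learning $g_j$. Hence cell 1 learns $q_*$ before $t_j$.

When it first does so, Step 1 shows that the position is $e_3$ for some edge $e$ into $q_*$. The position has come there from the source of $e$ through $e_1$ and $e_2$. As in Step 4, $\ell_e(\xi)>0$, so the weak run extends to $q_*$.

By Lemma 2, $k\in K$. Moreover the number $M\ge1$ of changes of position is at least $\tau(k)$, and hence so is the number of trials. From the start of one stay to the start of the next, $W$ grows by a factor of at least $(1-\delta)/\delta\ge15$. Since $W\le T_1\le2\exp(t)$, the duration is at least $M\log15-\log2\ge M$. ∎

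#### E) Halting Permits Recoding

Let $k\in K$, and take a strong run to $q_*$. We construct a schedule in which every trial has a unique winner. While it follows the run, cell $j=1,2$ has weight only on $L_j\cup\{o\}$. Cell 3 is silent, since $\sigma_3=-1$ on $L_1\cup L_2\cup\{g_1,g_2\}$.

If a cell codes a pattern $a$ with $A_{aa}=D$, practicing $a$ cannot lower its signal. A long trial therefore brings the cell as close to $\theta_a$ as desired. Call this *moving* the cell to $a$. Initially cell 1 codes $q_0$; move it there.

Suppose that cell 1 is close enough to a state $q$. Every $r$ that is open at $q$ has $\sigma_1(r)<\gamma/2\le\sigma_2(r)$, whatever the data weights are. So $w^2_r$ can be raised by any amount, and the open variables can be given the values prescribed by the run.

Let the run next follow $e$ from $q$ to $q'$. Cell 2 has $\sigma_2\le H$ on $e_1$, $e_3$ and $q'$, whereas adjacent control patterns have entries of at least $2H$. Also

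$$
T_2(\sigma_2(e_2)-3H)=1-\ell_e(\xi)-3H\omega<0 ,
$$

whereas $A_{e_1e_2}=3H$. By taking each trial long enough, cell 1 can therefore be moved in turn to $e_1,e_2,e_3,q'$. In this way it reaches $q_*$.

Now $\sigma_1(g_2)<0$. Practice $r_*$ until also $\sigma_2(g_1)<0$. At this stage $T_j\sigma_j(g_j)=\omega-w^j_{g_j}$. So we can practice $g_1$ until $w^1_{g_1}=3\omega/4$, which keeps $\sigma_1(g_2)$ negative. We can then practice $g_2$ until $w^2_{g_2}=3\omega/4$. At this moment

$$
T_j\sigma_j(f_j)=\omega/2>0,\qquad j=1,2 .
$$

By Lemma 4 and the table, the other cells have negative values of $\sigma$ on $f_j$. Thus cell 1 codes $f_1$ and cell 2 codes $f_2$.

If cell 3 is present, continue by moving cell 1 to $f_1$ and cell 2 to $f_2$. Then $\sigma_1(h)$ and $\sigma_2(h)$ are close to $-5$, while $\sigma_3(h)=1$. Move cell 3 to $h$. The three values $\sigma_j(q_0)$ are now close to $0$, $-5$ and $2$. Move cell 3 to $q_0$. The three values $\sigma_j(p)$ are now close to $-5$, $-5$ and $-1$, so $p$ evokes no response.

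#### F) Conclusion

Part E proves the first assertion of Theorem 4. If $f_1$ and $f_2$ both evoke responses at some times, then $t_1$ and $t_2$ exist by Lemma 4, and $k\in K$ by Lemma 5. This proves Theorem 4.

For Theorem 3, consider a schedule under which $t_j$ fails to exist for some $j\in\{1,2\}$. By Lemma 4, cell $j$ never has weight on $f_1$ or $f_2$. As long as $z_3=\theta_p$ and cells 1 and 2 have no weight on $p$, the table gives

$$
\sigma_3(p)=D>1\ge\max\{\sigma_1(p),\sigma_2(p)\},\qquad \sigma_3(h)=1<2\le\sigma_j(h),
$$

and $\sigma_3<0$ on all other patterns. Hence cells 1 and 2 cannot learn $p$. Cell 3 can learn only $p$, which does not move it. These conditions therefore hold throughout the schedule, with $x_3=1$ for $p$ and $x_3=0$ for every other pattern.

In particular $\mathcal P_3(0)=\{p\}$. The sparseness inequality holds because $A_{pp}=D$, while $A_{pa}\le1$ for all $a\ne p$. This proves (a).

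We have also shown that a schedule can alter a response of cell 3 only if $t_1$ and $t_2$ both exist. Lemma 5 then gives (b) and the lower bounds in (c). Part E gives the rest of (c). ∎
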